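# Reflective Hamiltonian Monte Carlo: A Short Mixing Proof by Entropy Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Park & Park (2026) gave total-variation mixing bounds for reflective Hamiltonian Monte Carlo (ReHMC) on smooth convex bodies, using blocking conductance and a long analysis of reflected trajectories. We give a short proof that needs neither. The moves that never touch the boundary already dominate a truncated Gaussian kernel, and two applications of the entropy chain rule turn this domination into a one-step contraction of relative entropy. The general smooth bound and the strongly log-concave bound both follow, with two step-size restrictions in place of six and no dependence on the smoothness constant. The original statements need one correction: a single Cesàro average cannot converge faster than $1/k$. We prove the claimed iteration counts for the last iterate and for repeated averaging, and the optimal rate $1/k$ for a single average.

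## 1. Introduction

Hamiltonian Monte Carlo proposes moves by simulating a particle in a potential (Neal, 2011). When the target has bounded support, the particle can be kept inside by letting it bounce off the boundary. This gives reflective HMC (Mohasel Afshar & Domke, 2015; Chalkis et al., 2023).

Lee, Park & Park (2026), abbreviated LPP below, study how quickly this chain mixes on a convex body of bounded curvature. Their main result has two parts. Their Theorem 4.3 treats smooth potentials, and their Theorem 4.5 treats strongly convex ones, with a doubly logarithmic dependence on the warm start. The proofs rest on nineteen auxiliary statements. Thirteen of these serve to show that nearby points have overlapping transition laws, which involves boundary hits, grazing angles, repeated reflections and the energy error across a bounce.

We prove both parts through one inequality. If the target $\pi$ has log-Sobolev constant $\alpha$ and the step size $\eta$ is admissible, the ReHMC kernel $\mathcal T$ satisfies

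$$
\mathrm{KL}(\mu\mathcal T\,\|\,\pi)\le\bigl(1-c\min\{1,\alpha\eta^2\}\bigr)\,\mathrm{KL}(\mu\,\|\,\pi)
$$

for a universal $c>0$. The entropy lost in one step is an integral of a nonnegative quantity over the moves of the chain. A lower bound may therefore ignore every reflected move, and the remaining moves have an explicit density.

Besides Pinsker's inequality, we quote only the log-Sobolev and transport inequalities for strongly log-concave measures. No mixing theorem and no lemma of LPP is used.

Section 2 recalls the algorithm, and Section 3 compares it with a truncated Gaussian kernel. Section 4 states the mixing bounds, explains the correction concerning Cesàro averages, and discusses earlier work. Section 5 notes the limits of the argument.

## 2. Reflective Hamiltonian Monte Carlo

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. For $U\in C^1(K)$, set

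$$
\pi(x)\propto e^{-U(x)}\mathbf 1_K(x),\qquad G:=\sup_{x\in K}\|\nabla U(x)\|.
$$

We use the same symbol for a distribution and its density.

**The update.** The kernel $\mathcal T$ analyzed by LPP moves from $x\in K$ as follows.

> **Algorithm 1** One ReHMC step
>
> 1. Draw $p\sim\mathcal N(0,I_d)$ and set $w=p-\frac\eta2\nabla U(x)$.
> 2. Travel from $x$ with velocity $w$ for time $\eta$, reflecting specularly at $\partial K$. Let $y$ and $w'$ be the final position and velocity.
> 3. Set $\tilde p=w'-\frac\eta2\nabla U(y)$.
> 4. Move to $y$ with probability $1\wedge\exp\{U(x)+\frac12\|p\|^2-U(y)-\frac12\|\tilde p\|^2\}$. Otherwise stay at $x$.

**Time reversal.** As in the statements of LPP, $\pi$ is stationary for $\mathcal T$. Hence there is a Markov kernel $\mathcal T^*$ with

$$
\pi(dx)\,\mathcal T_x(dy)=\pi(dy)\,\mathcal T^*_y(dx).
$$

It preserves $\pi$. If $\mu$ has density $f$ relative to $\pi$, then $\mu\mathcal T$ has relative density $\mathcal T^*f$.

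**Mass matrix.** Like LPP, we work with identity mass. For a mass matrix $M$, the substitution $x\mapsto M^{1/2}x$, $p\mapsto M^{-1/2}p$ turns the unreflected moves into those of Algorithm 1. The results then hold with the parameters of the transformed target, for any reflection rule that preserves $\pi$.

## 3. A Truncated-Gaussian Construction for Smooth Convex Supports

**The comparison kernel.** Let $\varphi_s$ be the density of $\mathcal N(0,s^2I_d)$. Define

$$
\sigma^2:=\frac{\eta^2}{1+1/d},\qquad
\ell(y):=\int_K\varphi_\sigma(x-y)\,dx,\qquad
\mathcal S_y(dx):=\frac{\varphi_\sigma(x-y)\mathbf 1_K(x)}{\ell(y)}\,dx .
$$

This Gaussian is slightly narrower than the proposal. The narrowing costs only a constant in the normalization, and it absorbs the low acceptance probability of long moves.

**Two comparisons.** The following proposition is all that the analysis needs to know about the algorithm.

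**Proposition 3.1** (Gaussian comparison). *Suppose that $\eta G\sqrt d\le 1/20$ and that $K$ is a union of closed balls of some radius $r\ge20d\eta$. Then*

$$
\mathcal T^*_y\ge\tfrac1{10}\,\mathcal S_y\quad\text{for $\pi$-almost every }y,
\qquad\text{and}\qquad
\pi\mathcal S\ge\tfrac1{10}\,\pi. \tag{1}
$$

The geometric hypothesis follows from a curvature bound, by the rolling theorem of Blaschke (1916).

**Lemma 3.2** (Rolling ball). *If $d\ge2$ and $\partial K$ is $C^2$ with principal curvatures at most $1/r$, then $K$ is a union of closed balls of radius $r$.*

Appendix A proves both statements.

## 4. Mixing Analysis

We now state the contraction inequality and the two mixing bounds. Their proofs are in Appendix B.

**Proof strategy and relation to prior work.** For a relative density $f$, consider the average entropy of $f$ under the local measures $\mathcal S_y$. By the first inequality in (1), one step of the chain removes at least a tenth of this local entropy. By the second, together with the log-Sobolev inequality for the smoothed function $\mathcal Sf$, the local entropy is at least a fraction of order $\min\{1,\alpha\eta^2\}$ of the total.

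LPP instead combine kernel overlap, isoperimetry, blocking conductance and a boosting step, following Lee, Shen & Tian (2020). Chang, Tang & Zhu (2023) also use overlap and a conductance profile, for the lazy Langevin chain that rejects proposals outside $K$.

The closest method is that of Andrieu & Power (2026). They transfer Poincaré inequalities to a Markov chain through a smoothing kernel that the chain dominates, and apply this to random-walk Metropolis, including targets with bounded gradient. Our argument is an entropy counterpart of their scheme on a convex body. Their transfer theorem concerns variance and positive densities on $\mathbb R^d$. A variance bound gives a factor $\log\beta$ in the warmness $\beta$, whereas LPP's Theorem 4.5 requires $\log\log\beta$. Entropy gives this directly, and needs no laziness.

The individual ingredients also have precedents. Comparing entropies under dominated measures is the device of Holley & Stroock (1987). Our gradient estimate is a reverse log-Sobolev inequality (see Bakry, Gentil & Ledoux, 2014), obtained from what Chen & Eldan (2022) call entropic stability. Related entropy contractions are known for the proximal sampler (Chen & Eldan, 2022; Chen et al., 2022; Kook, Vempala & Zhang, 2024) and for Metropolis-within-Gibbs (Ascolani, Lavenant & Zanella, 2024). The function $\ell$ is the Gaussian form of the local conductance of Kannan, Lovász & Simonovits (1997).

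**Mixing time.** Let $\bar{\mathcal T}_n:=\frac1n\sum_{i=0}^{n-1}\mathcal T^i$. We say that the chain started from $\pi_0$ *mixes on time scale $\tau$* if, for all $k\ge0$ and $n,j\ge1$,

$$
\|\pi_0\mathcal T^k-\pi\|_{\rm TV}\le e^{(1-k/\tau)/2},
\qquad
\|\pi_0(\bar{\mathcal T}_n)^j-\pi\|_{\rm TV}\le\Bigl(\frac{5\tau}{n}\Bigr)^j. \tag{2}
$$

Accuracy $\varepsilon$ is then reached by

- the last iterate, for every $k\ge\tau\,(1+2\log(1/\varepsilon))$;
- repeated averaging, for every $n\ge14\tau$ and $j\ge\log(1/\varepsilon)$;
- a single Cesàro average, for every $n\ge5\tau/\varepsilon$.

LPP state their bounds, which are polylogarithmic in $1/\varepsilon$, for a single Cesàro average. In that literal form the bounds are false for small $\varepsilon$, for the following reason.

**Proposition 4.1** (Rate of a single average). *If $\pi_0\mathcal T^k\to\pi$ in total variation, then*

$$
\liminf_{k\to\infty}\;k\,\|\pi_0\bar{\mathcal T}_k-\pi\|_{\rm TV}\ \ge\ \tfrac12\|\pi_0-\pi\|_{\rm TV}.
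$$

The discrepancy enters through LPP's Lemma B.2. The boosting argument of Lee, Shen & Tian (2020) concerns powers of a kernel, so it controls $(\bar{\mathcal T}_n)^j$ rather than $\bar{\mathcal T}_{nj}$. We prove LPP's iteration counts for this repeated average and also for the last iterate. For a single average, (2) recovers their counts at any fixed accuracy and has the best possible order in $\varepsilon$.

**Assumptions.** We keep the hypotheses of LPP.

(A1) The boundary $\partial K$ is $C^2$, has principal curvatures in $[0,\bar\kappa]$, and has a tubular neighborhood of radius $\rho<1/\bar\kappa$.

(A2) The gradient $\nabla U$ is $L$-Lipschitz on $K$, with norm at most $G$.

Neither $\rho$ nor $L$ enters our proof. Our only restriction on the step size is

$$
\eta\ \le\ \frac1{20}\left(\frac1{d\bar\kappa}\wedge\frac1{G\sqrt d}\right). \tag{3}
$$

Each theorem of LPP requires $\eta$ to be at most a small universal constant times a minimum of six terms. Both minima include $1/(G\sqrt d)$ and $1/(dL_n(\rho))$, where $L_n(\rho)=\bar\kappa/(1-\bar\kappa\rho)\ge\bar\kappa$. Their conditions, with constant $1/20$, therefore imply (3).

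**Warmness of the initialization.** The distribution $\pi_0$ is *$\beta$-warm* if $\pi_0\le\beta\pi$. In that case $\mathrm{KL}(\pi_0\|\pi)\le\log\beta$, and every $\pi_0\mathcal T^k$ is also $\beta$-warm.

**Entropy contraction.** For a probability measure $\nu$ and a bounded $f\ge0$, write

$$
\mathrm{Ent}_\nu f:=\int f\log f\,d\nu-\Bigl(\int f\,d\nu\Bigr)\log\int f\,d\nu .
$$

We say that $\nu$ satisfies $\mathrm{LSI}(\alpha)$ if, for every smooth positive $h$,

$$
\mathrm{Ent}_\nu h\le\frac1{2\alpha}\int\frac{\|\nabla h\|^2}{h}\,d\nu .
$$

**Theorem 4.2** (Entropy contraction). *There is a universal constant $C\ge1$ with the following property. Assume (A1), (A2) and (3), and let $\pi$ satisfy $\mathrm{LSI}(\alpha)$. Then every $\mu$ with bounded density relative to $\pi$ satisfies*

$$
\mathrm{KL}(\mu\mathcal T\|\pi)\le(1-\theta)\,\mathrm{KL}(\mu\|\pi),
\qquad
\frac1\theta:=C\Bigl(1+\frac1{\alpha\eta^2}\Bigr). \tag{4}
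$$

*From any $\beta$-warm start, the chain mixes on time scale $\tau=\theta^{-1}\log(e+\log\beta)$. For $d\ge2$ one may take $C=200$.*

**General smooth case.** A bounded perturbation argument supplies $\alpha$ without any convexity of $U$.

**Theorem 4.3** (General smooth case). *Assume (A1), (A2), (3) and $\operatorname{diam}K\le2R$. From any $\beta$-warm start, ReHMC mixes on time scale*

$$
\tau=C\Bigl(1+\frac{R^2}{\eta^2}\,e^{2RG+2}\Bigr)\log(e+\log\beta).
$$

Since $R\le e^{R^2}$, the resulting number of steps is at most a universal constant times

$$
\Bigl[\frac R{\eta^2}\exp\bigl(8RG+(8L+2)R^2\bigr)+1\Bigr]\log\Bigl(\frac\beta{16\varepsilon}\Bigr)\log\Bigl(\frac1\varepsilon\Bigr),
$$

which is the count in LPP's Theorem 4.3. Here and below, each logarithmic factor in their counts is read as at least one. Some such convention is needed, because $\log(\beta/(16\varepsilon))$ can be negative.

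**Strongly log-concave case.** The second bound uses one further hypothesis.

(A3) The potential $U$ is $m$-strongly convex on $K$.

**Theorem 4.4** (Strongly log-concave case). *Assume (A1)–(A3) and (3). From any $\beta$-warm start, ReHMC mixes on time scale*

$$
\tau=C\Bigl(1+\frac1{m\eta^2}\Bigr)\log(e+\log\beta).
$$

LPP also assume $\eta\lesssim m^{-1/2}$. The number of steps is then at most a universal constant times

$$
\frac1{m\eta^2}\,\log\bigl(\log(\beta/\varepsilon)+1\bigr)\log\Bigl(\frac1\varepsilon\Bigr),
$$

which is the count in their Theorem 4.5.

*Remark 4.5* (Dimension scaling). The largest step allowed by (3) has $\eta^{-2}=400\max\{d^2\bar\kappa^2,\,dG^2\}$, which gives the $d^2$ scaling of LPP. In our proof this power has a single source: a Gaussian step from a boundary point must land in $K$ with constant probability.

## 5. Conclusions

Both mixing bounds for ReHMC follow from a pointwise Gaussian comparison and the entropy chain rule. The proof also controls the last iterate in relative entropy, removes $L$ and $\rho$ from the bounds, and improves the warm-start factor in the general case from $\log\beta$ to $\log\log\beta$.

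For $d\ge2$, the same proof applies to the chain that rejects every proposal leaving $K$. These bounds therefore do not measure the benefit of reflection. Doing so would require step sizes beyond $1/(d\bar\kappa)$, where reflected moves can no longer be ignored.

## Organization of the Appendix

The main argument consists of Sections A.1 and B.1. Section A.2 proves the classical rolling lemma for completeness. Sections B.2 and B.3 insert the two log-Sobolev constants and prove Proposition 4.1. Appendix C covers $d=1$, where the curvature hypothesis is vacuous.

## A. Details of the Truncated-Gaussian Construction

### A.1. Proof of Proposition 3.1

*Step 1: $\ell\ge1/5$ on $K$.* Fix $y\in K$. It lies in a ball $B(y+tu,r)\subseteq K$ with $\|u\|=1$ and $0\le t\le r$. Since $|t-r/2|\le r/2$, this ball contains

$$
B\bigl(y+\tfrac r2u,\tfrac r2\bigr)=\{y+\xi:\ \|\xi\|^2\le r\langle\xi,u\rangle\}.
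$$

Let $Z\sim\mathcal N(0,I_d)$. Then $y+\sigma Z\in K$ whenever $\langle Z,u\rangle\ge\frac12$ and $\|Z\|^2\le r/(2\sigma)$. By Markov's inequality,

$$
\ell(y)\ \ge\ \mathbb P\bigl(Z_1\ge\tfrac12\bigr)-\frac{2\sigma d}{r}\ \ge\ \frac3{10}-\frac1{10}=\frac15 .
$$

*Step 2: $\pi\mathcal S\ge\pi/10$.* We have $\ell\le1$, and $\pi(y)\ge\pi(x)e^{-G\|x-y\|}$ for $x,y\in K$. The density of $\pi\mathcal S$ at $x\in K$ is therefore at least

$$
\pi(x)\int_K\bigl(1-G\|x-y\|\bigr)\varphi_\sigma(x-y)\,dy
\ \ge\ \pi(x)\bigl(\ell(x)-G\sigma\sqrt d\bigr)\ \ge\ \frac{\pi(x)}{10}.
$$

*Step 3: $\mathcal T^*_y\ge\mathcal S_y/10$.* Let $x,y$ be interior points of $K$, and put $w=(y-x)/\eta$. By convexity, the segment $[x,y]$ does not meet $\partial K$. Algorithm 1 thus proposes $y$ without reflection, with initial and final momenta

$$
p=w+\tfrac\eta2\nabla U(x),\qquad\tilde p=w-\tfrac\eta2\nabla U(y).
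$$

For fixed $x$ we have $dp=\eta^{-d}dy$. Keeping only these moves gives

$$
\pi(dx)\,\mathcal T_x(dy)\ \ge\ \eta^{-d}\min\bigl\{\pi(x)\varphi_1(p),\ \pi(y)\varphi_1(\tilde p)\bigr\}\,dx\,dy .
$$

Both momenta have norm at most $\|w\|+\eta G/2$, and $\pi(x)\ge\pi(y)e^{-\eta G\|w\|}$. Hence the minimum is at least $\pi(y)\varphi_1(w)e^{-E}$, where

$$
E:=\frac32\eta G\|w\|+\frac{\eta^2G^2}8
\ \le\ \frac{\|w\|^2}{2d}+\frac54\,d\eta^2G^2
\ \le\ \frac{\|w\|^2}{2d}+\frac1{320}.
$$

By the choice of $\sigma$,

$$
\eta^{-d}\varphi_1(w)\,e^{-\|w\|^2/(2d)}=(1+1/d)^{-d/2}\varphi_\sigma(\eta w)\ \ge\ e^{-1/2}\varphi_\sigma(\eta w).
$$

Since $e^{-1/2-1/320}>1/2$, we obtain

$$
\pi(dx)\,\mathcal T_x(dy)\ \ge\ \tfrac12\,\pi(y)\,\varphi_\sigma(y-x)\,dx\,dy\qquad\text{on }K\times K. \tag{5}
$$

This says that $\mathcal T^*_y\ge\frac12\ell(y)\,\mathcal S_y$ for $\pi$-almost every $y$. Step 1 completes the proof. $\square$

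### A.2. Proof of Lemma 3.2

Fix a unit vector $u$, and let $a>b$ be the maximum and minimum of $\langle\cdot,u\rangle$ on $K$. Let $n(q)$ be the outward unit normal at $q\in\partial K$. For $0\le s<r$, define

$$
F_s(q):=\langle q-s\,n(q),u\rangle,\qquad q\in\partial K.
$$

By the curvature bound, $I-s\,Dn(q)$ is invertible on the tangent space. Hence $q$ is critical for $F_s$ exactly when $n(q)=\pm u$. By convexity, the critical values are $a-s$ and $b+s$.

Since $d\ge2$, some normal differs from $\pm u$, so $F_s$ is not constant. Its maximum and minimum are thus distinct critical values, and $a-s\ne b+s$ for every $s\in[0,r)$. By continuity from $s=0$, the maximum is always $a-s$. Therefore

$$
\langle q-s\,n(q),u\rangle+s\ \le\ \max_{x\in K}\langle x,u\rangle\qquad\text{for all }q\in\partial K.
$$

As $u$ was arbitrary, letting $s\uparrow r$ gives $B(q-r\,n(q),r)\subseteq K$. The union of all balls of radius $r$ inside $K$ is convex and contains $\partial K$, so it equals $K$. $\square$

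## B. Proofs of the Theorems

We use the Bakry–Émery and Talagrand inequalities in the following form.

**Fact B.1** (see Bobkov & Ledoux, 2000). *Let $\nu\propto e^{-V}\mathbf 1_K$, where $V$ is $\lambda$-strongly convex on $K$. Then $\nu$ satisfies $\mathrm{LSI}(\lambda)$, and every probability measure $\nu'$ on $K$ satisfies*

$$
\Bigl\|\int x\,d\nu'-\int x\,d\nu\Bigr\|^2\ \le\ W_2^2(\nu',\nu)\ \le\ \frac2\lambda\,\mathrm{KL}(\nu'\|\nu).
$$

We also use two elementary properties of entropy. For probability measures $\nu,\nu'$ and a Markov kernel $P$,

$$
\mathrm{Ent}_{\nu P}f=\int\mathrm{Ent}_{P_y}f\ \nu(dy)+\mathrm{Ent}_\nu(Pf), \tag{6}
$$

$$
\nu\ge c\,\nu'\quad\Longrightarrow\quad\mathrm{Ent}_\nu f\ge c\,\mathrm{Ent}_{\nu'}f. \tag{7}
$$

The chain rule (6) follows by expanding the definition. Property (7) holds because $\mathrm{Ent}_\nu f=\inf_{t>0}\int\bigl(f\log(f/t)-f+t\bigr)d\nu$ and the integrand is nonnegative.

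### B.1. Proof of Theorem 4.2

Let $d\ge2$. By (3) and Lemma 3.2 with $r=1/\bar\kappa$, the comparisons (1) hold. Put

$$
f:=\frac{d\mu}{d\pi},\qquad h:=\mathcal Sf,\qquad D:=\int\mathrm{Ent}_{\mathcal S_y}f\ \pi(dy).
$$

*Step 1: One step removes a tenth of $D$.* Apply (6) with $P=\mathcal T^*$, and then (7) with $\mathcal T^*_y\ge\mathcal S_y/10$:

$$
\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu\mathcal T\|\pi)=\int\mathrm{Ent}_{\mathcal T^*_y}f\ \pi(dy)\ \ge\ \frac D{10}. \tag{8}
$$

*Step 2: $D$ controls the entropy of $h$.* The function $h$ is a ratio of Gaussian convolutions, so it is smooth and positive. Let $\mathcal S^f_y$ be the probability measure $f\,\mathcal S_y/h(y)$. Differentiating under the integral sign gives

$$
\nabla\log h(y)=\frac1{\sigma^2}\Bigl(\int x\,\mathcal S^f_y(dx)-\int x\,\mathcal S_y(dx)\Bigr).
$$

Fact B.1 applies to $\mathcal S_y$ with $\lambda=\sigma^{-2}$, so

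$$
\frac{\|\nabla h(y)\|^2}{h(y)}\ \le\ \frac2{\sigma^2}\,h(y)\,\mathrm{KL}(\mathcal S^f_y\|\mathcal S_y)=\frac2{\sigma^2}\,\mathrm{Ent}_{\mathcal S_y}f .
$$

Integrating against $\pi$ and using $\mathrm{LSI}(\alpha)$ yields $\mathrm{Ent}_\pi h\le D/(\alpha\sigma^2)$.

*Step 3: $D$ controls the entropy of $f$.* Apply (7) with $\pi\mathcal S\ge\pi/10$, and then (6) with $P=\mathcal S$:

$$
\frac1{10}\,\mathrm{KL}(\mu\|\pi)\ \le\ \mathrm{Ent}_{\pi\mathcal S}f=D+\mathrm{Ent}_\pi h\ \le\ \Bigl(1+\frac1{\alpha\sigma^2}\Bigr)D. \tag{9}
$$

Since $\sigma^2\ge\eta^2/2$, inequalities (8) and (9) prove (4) with $C=200$.

*Step 4: Total variation.* Let $b:=\log(e+\log\beta)\ge1$, so that $\tau=b/\theta\ge1$. Pinsker's inequality and (4) give

$$
\|\pi_0\mathcal T^k-\pi\|_{\rm TV}^2\ \le\ e^{-\theta k}\log\beta\ \le\ e^{b(1-k/\tau)}.
$$

This proves the first bound in (2) for $k\ge\tau$. For $k<\tau$ that bound is trivial.

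The kernel $(\bar{\mathcal T}_n)^j$ is the average of $\mathcal T^{i_1+\dots+i_j}$ over $0\le i_1,\dots,i_j<n$. By the triangle inequality,

$$
\|\pi_0(\bar{\mathcal T}_n)^j-\pi\|_{\rm TV}
\le\sqrt e\,\Bigl(\frac1n\sum_{i=0}^{n-1}e^{-i/(2\tau)}\Bigr)^j
\le\sqrt e\,\Bigl(\frac{1+2\tau}n\Bigr)^j
\le\Bigl(\frac{5\tau}n\Bigr)^j.\qquad\square
$$

### B.2. Proofs of Theorems 4.3 and 4.4

Under (A3), Fact B.1 shows that $\pi$ satisfies $\mathrm{LSI}(m)$. Theorem 4.4 is then Theorem 4.2 with $\alpha=m$.

For Theorem 4.3, fix $x_0\in K$ and let $\nu(x)\propto e^{-\|x-x_0\|^2/(2R^2)}\mathbf 1_K(x)$. The oscillation of $\log(\pi/\nu)$ on $K$ is at most $2RG+2$. Hence $c_1\nu\le\pi\le c_2\nu$ with $c_2/c_1\le e^{2RG+2}$. By (7) and Fact B.1, every smooth positive $h$ satisfies

$$
\mathrm{Ent}_\pi h\ \le\ c_2\,\mathrm{Ent}_\nu h\ \le\ \frac{c_2R^2}{2}\int\frac{\|\nabla h\|^2}h\,d\nu\ \le\ \frac{R^2e^{2RG+2}}2\int\frac{\|\nabla h\|^2}h\,d\pi .
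$$

Apply Theorem 4.2 with $1/\alpha=R^2e^{2RG+2}$. $\square$

### B.3. Proof of Proposition 4.1

Let $\Delta_k:=\pi_0\bar{\mathcal T}_k-\pi$. Telescoping gives $k(\Delta_k-\Delta_k\mathcal T)=\pi_0-\pi_0\mathcal T^k$. A Markov kernel does not increase total variation, so

$$
2k\,\|\Delta_k\|_{\rm TV}\ \ge\ \|\pi_0-\pi_0\mathcal T^k\|_{\rm TV}\ \longrightarrow\ \|\pi_0-\pi\|_{\rm TV}.\qquad\square
$$

## C. The One-Dimensional Case

It remains to prove (4) for $K=[0,a]$. If $a\ge40\eta$, then $K$ is itself a ball of radius at least $20\eta$, and Sections A.1 and B.1 apply unchanged.

Suppose that $a<40\eta$. For interior points $x,y$ and each $i\in\mathbb Z$, the velocity $w_i=(y-x+2ai)/\eta$ carries $x$ to $y$ after an even number of reflections. Distinct pairs $(y,i)$ give distinct velocities, and $|x-y|\le\eta|w_i|$. The computation leading to (5) therefore applies to each $w_i$, and the contributions add:

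$$
\mathcal T^*_y(dx)\ \ge\ \frac12\sum_{i\in\mathbb Z}\varphi_\sigma(y-x+2ai)\,dx\qquad\text{on }K.
$$

Since $\varphi_\sigma$ decreases on $[0,\infty)$ and $2a/\sigma<80\sqrt2$, the sum is at least

$$
\sum_{i\ge1}\varphi_\sigma(2ai)\ \ge\ \frac1{2a}\int_{2a}^\infty\varphi_\sigma(t)\,dt\ \ge\ \frac{c}{2a},
\qquad c:=\int_{80\sqrt2}^\infty\varphi_1(t)\,dt>0 .
$$

Moreover $\pi(x)\le e^{Ga}/a\le e^2/a$ by (3). Thus $\mathcal T^*_y\ge c\,\pi/(4e^2)$ for $\pi$-almost every $y$. The identity in (8), together with (7), gives (4) with $C=4e^2/c$. Step 4 of Section B.1 is unchanged. $\square$
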